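# On the Price of Rotation Equivariance: Adam Gains Exactly a Factor $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam differs from clipped SGD, normalized SGD and its own scalar variant by treating coordinates separately. We determine what this is worth in nonconvex optimization, under $(L_0,L_1)$-smoothness in the $\ell_\infty$ geometry, coordinate-wise noise levels $\sigma\in\mathbb R^d_+$, and $\ell_1$-stationarity. If $\|\sigma\|_1\le\bar\sigma$, Adam needs $\Theta(L_0\Delta\bar\sigma^2/\varepsilon^4)$ stochastic gradients. We prove that the best rotation-equivariant method needs $\Theta(\sqrt d\,L_0\Delta\bar\sigma^2/\varepsilon^4)$, for every $d\ge74$ and all small $\varepsilon$. The lower bound covers every method whose iterates lie in the span of its stochastic gradients, and it persists for runs arbitrarily longer than the dimension. For deterministic methods with exact gradients, the loss is a full factor $d$. Under the constraint $\|\sigma\|_p\le\bar\sigma$ there is a transition at $p=4/5$: below it, a new equivariant method attains Adam's dimension-free rate.

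## 1 Introduction

Adam (Kingma & Ba, 2015) is the usual choice for training large neural networks. Explaining why it outperforms SGD with momentum (SGDM) is a central problem in optimization theory. Wang et al. (2024) gave one answer: under $(L_0,L_1)$-smoothness, Adam attains the optimal rate and SGDM does not.

Their theorems concern a version of Adam with one adaptive learning rate for all coordinates. Like clipped and normalized SGD, this version is *rotation equivariant*: rotating the problem rotates its trajectory. The Adam used in practice is not equivariant, and it becomes worse when the parameter space is randomly rotated (Xie et al., 2025; Maes et al., 2024). Its advantage therefore appears to depend on the coordinates.

A standard model for this effect combines $\ell_\infty$-smoothness, coordinate-wise variance bounds and $\ell_1$-stationarity. In it, coordinate-wise methods beat SGD by a power of the dimension (Jiang et al., 2024; Tao et al., 2026a). These lower bounds are specific to SGD. They leave open whether clipping, adaptive momentum or a full-matrix preconditioner could close the gap.

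There are two obstacles to a general answer. The usual hard instances need a dimension that grows with $1/\varepsilon$, so they cannot identify the dependence on a fixed $d$. Also, a method that runs for much more than $d$ steps might learn the geometry and then imitate Adam. We determine how far such learning can go.

**Our contributions.** Let $\Delta$ bound the initial function value gap, and put $N=L_0\Delta/\varepsilon^2$ and $\mathcal M=N\bar\sigma^2/\varepsilon^2$.

- We separate Adam from all equivariant methods in a fixed dimension.
  - With exact gradients, Adam needs $O(N)$ steps, while the best deterministic equivariant method needs $\Theta(dN)$.
  - With $\|\sigma\|_1\le\bar\sigma$, Adam needs $O(\mathcal M)$ samples, while every equivariant method needs $\Omega(\sqrt d\,\mathcal M)$.
- We construct an equivariant method that matches the stochastic lower bound. This gives the following sample complexities.

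| $\Vert\sigma\Vert_p\le\bar\sigma$ | Adam (optimal among all methods) | Best equivariant method | Ratio |
|---|---|---|---|
| $1\le p\le2$ | $\Theta(d^{2-2/p}\mathcal M)$ | $\Theta(d^{5/2-2/p}\mathcal M)$ | $\sqrt d$ |
| $4/5<p<1$ | $\Theta(\mathcal M)$ | $\Theta(d^{5/2-2/p}\mathcal M)$ | $d^{5/2-2/p}$ |
| $0<p<4/5$ | $\Theta(\mathcal M)$ | $\Theta(\mathcal M)$ | $1$ |

For comparison, the standard guarantee for SGD (with uniform smoothness and bounded variance) is $O(d^2\mathcal M)$ in all three rows.

## 2 Related Works

**Adam under non-uniform smoothness.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness to explain clipping. Wang et al. (2024) and Vaswani et al. (2026) use non-uniform smoothness to separate Adam from particular methods, including heavy-ball momentum and AdaGrad. Jin et al. (2026) separate Adam from SGD through the dependence on the failure probability.

**Coordinate-wise geometry.** Guarantees in the $\ell_1$ norm are known for sign methods (Bernstein et al., 2018; Crawshaw et al., 2022), AdaGrad (Jiang et al., 2024) and Adam (Xie et al., 2025). Our bound for Adam follows this line and serves as the benchmark.

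The closest lower bounds are those of Jiang et al. (2024) and Tao et al. (2026a) for SGD. Tao et al. (2026b) obtain tight bounds for SGD and SGDM with fixed hyperparameters in a matrix version of the model. In these works, the advantage over SGD is greatest when the noise is concentrated. The idea of proving one lower bound for all rotation-invariant procedures appears in statistical learning (Ng, 2004).

**Lower bound techniques.** Our deterministic bound adapts the one-dimensional resisting oracle of Chewi et al. (2023), also used by Jiang et al. (2024). Our stochastic bound draws on hidden paths in low dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020) and on the Bernoulli oracle of Arjevani et al. (2023). Drori & Shamir (2020) used smooth interpolation to prove lower bounds for SGD. We interpolate in a different metric from the one in which the algorithm moves.

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $G_t=\nabla f(w_t)$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change between occurrences. Asymptotic notation may hide dependence on $p$ and, for Adam, on $\beta_1,\beta_2$.

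**Problem and Algorithm.** We minimize $f:\mathbb R^d\to\mathbb R$ from $w_1=0$, where $f(0)-\inf f\le\Delta$. A *method* has a random seed and receives one stochastic gradient per query. From the seed and the past responses, it chooses either the next query or an output $\hat w$. Its complexity is the worst-case expected number of queries needed for $\mathbb E\|\nabla f(\hat w)\|_1\le\varepsilon$.

A method is *rotation equivariant* if, for each seed and each orthogonal $U$, multiplying all past responses by $U$ multiplies the next point by $U$ and preserves the decision to stop. Examples include SGDM with any schedule, norm clipping, normalization, scalar Adam and full-matrix AdaGrad.

A *span method* always chooses points in the span of its past responses. Every equivariant method is a span method: take $U$ to be the reflection that fixes exactly that span.

We use Adam in its original coordinate-wise form. Let $g_t$ average $b$ responses at $w_t$, and let $m_0=\nu_0=0$. With the convention $0/0=0$,
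$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,$$
$$w_{t+1}=w_t-\eta\,\frac{m_t/(1-\beta_1^t)}{\lambda+\sqrt{\nu_t/(1-\beta_2^t)}}.$$
We fix any $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$, such as $(0.9,0.999)$.

**Assumptions.** Let $L_0>0$ and $L_1,\rho\ge0$.

**Assumption 1.** The function $f$ is differentiable, and whenever $\|x-y\|_\infty\le1/L_1$,
$$\|\nabla f(x)-\nabla f(y)\|_1\le(L_0+L_1\|\nabla f(x)\|_1)\|x-y\|_\infty.$$

**Assumption 2.** Given the past, the response $g$ at $w$ has mean $\nabla f(w)$, and $\operatorname{Var}(g_i)\le\sigma_i^2+\rho^2(\partial_if(w))^2$ for every $i$.

The problem class consists of all such instances with $\|\sigma\|_p\le\bar\sigma$, where $0<p\le2$. Methods may know all the scalar parameters. We call $\varepsilon$ *small* if
$$\varepsilon\le c_p\,d^{-C}\min\Big\{\sqrt{L_0\Delta},\ \frac{\bar\sigma}{1+\rho},\ \frac{L_0}{L_1}\Big\},\tag{1}$$
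for a sufficiently small $c_p>0$ and a sufficiently large absolute $C$.

## 4 Separating the convergence rates of Adam and span methods

### 4.1 Analysis for the deterministic setting

**An upper bound for deterministic Adam.**

**Theorem 1.** Under Assumption 1 with exact gradients, Adam with a suitable $\eta$ and any $0\le\lambda\le\varepsilon/(8d)$ finds a point with $\|\nabla f\|_1\le\varepsilon$ in $O(1+(L_0+L_1\varepsilon)\Delta/\varepsilon^2)$ steps.

**A tight bound for deterministic span methods.**

**Theorem 2.** Let $d\ge2$ and $N\ge8$. For every deterministic span method there is an instance, with exact gradients and $L_1=0$, on which its first $\lfloor dN/160\rfloor$ points all satisfy $\|\nabla f\|_1=2\varepsilon$. Conversely, if $\varepsilon\le L_0/L_1$, normalized gradient descent needs only $O(dN)$ steps.

Both proofs are in Appendix B.

**Separating the two.** In the hard instance, half of the squared norm of the gradient lies on one sharply curved coordinate. The other half is spread over the remaining, nearly flat, coordinates. The sharp coordinate limits the step, while the flat ones carry almost all of the $\ell_1$ norm. A span method must move along both parts in the same proportion. Adam rescales them separately.

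### 4.2 Analysis for the stochastic setting

**An upper bound for Adam.**

**Theorem 3.** Let Assumptions 1 and 2 hold. There is a constant $C_\beta$, depending only on $\beta_1,\beta_2$, such that the choices
$$\eta=\frac{\varepsilon}{C_\beta(L_0+L_1\varepsilon)},\qquad b\ge C_\beta^2\Big(\frac{\|\sigma\|_1}{\varepsilon}+\rho\Big)^2,\qquad 0\le\lambda\le\frac{\varepsilon}{8d},\qquad T\ge\frac{4\Delta}{\eta\varepsilon}$$
give $\frac1T\sum_{t\le T}\mathbb E\|G_t\|_1\le\varepsilon$. In particular, for small $\varepsilon$, Adam has complexity $O(\max\{1,d^{2-2/p}\}\mathcal M)$.

**A lower bound for span methods.**

**Theorem 4.** Let $d\ge74$ and let $\varepsilon$ be small. Every span method, randomized or not, has complexity
$$\Omega\big(\max\{1,d^{5/2-2/p}\}\,\mathcal M\big).$$
Every method has complexity $\Omega(\max\{1,d^{2-2/p}\}\mathcal M)$. Both bounds hold already on instances with $L_1=\rho=0$.

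Both proofs are in Appendix C. The proof of Theorem 4 has two parts.

- We place a Euclidean problem on a subspace whose vectors are half concentrated and half spread out. We then extend it to $\mathbb R^d$ so that gradients on the subspace are tangent to it. Assumption 1 allows curvature $L_0$ in concentrated directions, $L_0/d$ in spread directions, and $L_0/\sqrt d$ between them. A span method is trapped in the subspace and faces the mixed curvature. This gives the factor $\sqrt d$.
- The Euclidean problem must have constant dimension. Its gradient must also be uniformly small relative to its gap, or the extension would enlarge that gap. We build such a problem from a nested sequence of hidden valleys.

**Separating Adam and span methods.** For $1\le p\le2$, Theorems 3 and 4 differ by $\sqrt d$, however small $\varepsilon$ is. No amount of tuning or preconditioning within the span removes this factor. In particular, the scalar version of Adam is strictly weaker than the coordinate-wise version in this model.

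## 5 Can an equivariant method reach the lower bound?

Theorem 4 is far below the guarantee $d^2\mathcal M$ for SGD. The next result shows that the lower bound is the correct one.

**Theorem 5.** Let $\varepsilon$ be small and $p\ne4/5$. There is a rotation-equivariant method with complexity
$$O\big(\max\{1,d^{5/2-2/p}\}\,\mathcal M\big).$$
For $p=4/5$, its complexity is $O(\mathcal M\log^4(2d))$.

The proof is in Appendix D. Each orthonormal basis acts as an expert that proposes a sign step in its own coordinates. The method averages these proposals by exponential weights with a Haar prior, which makes it equivariant. As in the online-to-nonconvex conversion of Cutkosky et al. (2023), a gradient at a random point of the step measures progress without bias. Competing with the correct basis adds only a lower-order cost.

The exponent can be read off as follows. Averaging preserves a bound on the Euclidean length of the proposals, but not on their $\ell_\infty$ length in the correct basis. A sign step on $k$ coordinates must therefore be shortened by $\sqrt k$. The coordinates ranked near $k$ by noise level have total noise at most $\bar\sigma k^{1-1/p}$. They cost $k^{1/2}k^{2-2/p}\mathcal M$ samples, and this grows with $k$ exactly when $p>4/5$.

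Thus very sparse noise gives Adam a large advantage over SGD, but no asymptotic advantage over the best equivariant method.

**Remark 1 (On the limitations).** The oracle supplies gradients only. The lower bounds do not cover methods that inject their own random directions, since these leave the span. The hard noise is correlated across coordinates, as Assumption 2 permits. The constants in Theorem 4 are very small, and we have not optimized them. Theorem 5 concerns oracle complexity: we do not claim an efficient implementation of the Haar average. A logarithmic gap remains at $p=4/5$.

## 6 Conclusion

We have determined the sample complexity of rotation-equivariant methods in a standard model for coordinate-wise optimizers. Adam improves on the best of them by exactly $\sqrt d$ under an $\ell_1$ or $\ell_2$ bound on the noise levels. This advantage disappears when the noise levels are bounded in $\ell_p$ with $p<4/5$.

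## A Auxiliary Lemmas

Integrating Assumption 1 gives, for $\|v\|_\infty\le1/L_1$,
$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\tfrac12(L_0+L_1\|\nabla f(w)\|_1)\|v\|_\infty^2.\tag{2}$$

**Lemma 1 (Extension).** Let $P$ be a positive diagonal matrix, $M>0$ and $X\subset\mathbb R^d$. Suppose $\phi:X\to\mathbb R$ and $\gamma:X\to\mathbb R^d$ satisfy, for all $x,y\in X$,
$$|\phi(y)-\phi(x)-\langle\gamma(x),y-x\rangle|\le\tfrac M5\|y-x\|_P^2,\qquad\|\gamma(y)-\gamma(x)\|_{P^{-1}}\le\tfrac M5\|y-x\|_P.$$
Then there is a function $f$ with $f=\phi$ and $\nabla f=\gamma$ on $X$ that satisfies Assumption 1 with $L_0=M\operatorname{tr}P$ and $L_1=0$, and
$$\inf f\ge a:=\inf_X\big(\phi-\|\gamma\|_{P^{-1}}^2/(2M)\big).$$

*Proof.* We use the following theorem of Azagra et al. (2018) in the Hilbert space $(\mathbb R^d,\|\cdot\|_P)$. Suppose that, for all $x,y\in X$,
$$\phi(y)\le\phi(x)+\tfrac12\langle\gamma(x)+\gamma(y),y-x\rangle+\tfrac M4\|y-x\|_P^2-\tfrac1{4M}\|\gamma(y)-\gamma(x)\|_{P^{-1}}^2.$$
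Put $\psi(w)=\inf_{x\in X}\{\phi(x)+\langle\gamma(x),w-x\rangle+\frac M2\|w-x\|_P^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then
$$f=\operatorname{conv}\big(\psi+\tfrac M2\|\cdot\|_P^2\big)-\tfrac M2\|\cdot\|_P^2$$
extends $(\phi,\gamma)$ and satisfies $\|\nabla f(x)-\nabla f(y)\|_{P^{-1}}\le M\|x-y\|_P$.

The hypothesis holds because $\frac15+\frac1{100}\le\frac14$. Since $\psi\ge a$ and $a+\frac M2\|\cdot\|_P^2$ is convex, we have $f\ge a$. Finally, $\|v\|_1\le\sqrt{\operatorname{tr}P}\,\|v\|_{P^{-1}}$ and $\|v\|_P\le\sqrt{\operatorname{tr}P}\,\|v\|_\infty$. ∎

The next lemma is a standard bound for exponential weights; compare de Rooij et al. (2014).

**Lemma 2.** Let $\mu$ be a probability measure, and let $\mu(\mathcal N)\ge e^{-K}$ with $K\ge1$. Given loss functions with $|\ell_t|\le\alpha_t$, put $V_t=V_0+\sum_{s\le t}\alpha_s^2$ with $V_0>0$. Let $\eta_t=\sqrt{K/V_{t-1}}$ and $d\mu_t\propto\exp(-\eta_t\sum_{s<t}\ell_s)\,d\mu$. Then
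$$\sum_{t\le T}\int\ell_t\,d\mu_t\le\frac1{\mu(\mathcal N)}\int_{\mathcal N}\sum_{t\le T}\ell_t\,d\mu+6\sqrt{KV_T}.$$

*Proof.* The function $\Phi_t(\eta)=-\eta^{-1}\log\int\exp(-\eta\sum_{s\le t}\ell_s)\,d\mu$ is nonincreasing in $\eta$. By Hoeffding's lemma and the trivial bound,
$$\int\ell_t\,d\mu_t\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\min\{\eta_t\alpha_t^2/2,\,2\alpha_t\}.$$
Splitting according to whether $\alpha_t^2\le V_{t-1}$ bounds the minimum by $5\sqrt K(\sqrt{V_t}-\sqrt{V_{t-1}})$. Since $\eta_t$ is nonincreasing, the $\Phi$ terms sum to at most $\Phi_T(\eta_T)$. By Jensen's inequality, this is at most the average over $\mathcal N$ plus $K/\eta_T$. ∎

## B Proofs for deterministic algorithms

Theorem 1 is the case $\sigma=0$, $\rho=0$, $b=1$ of Theorem 3, with the best iterate as output.

**Proof of Theorem 2, lower bound.** Let
$$h=\frac1{\sqrt2}\Big(e_1+\frac1{\sqrt{d-1}}\sum_{i\ge2}e_i\Big),\qquad P=\operatorname{diag}\Big(1,\frac1{d-1},\dots,\frac1{d-1}\Big).$$
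Put $M=L_0/2$ and $\delta=2\varepsilon/\|h\|_1$. Then $\operatorname{tr}P=2$, $\|h\|_P^2\ge\frac12$, $\|h\|_{P^{-1}}^2=d/2$ and $\delta^2\le8\varepsilon^2/d$.

Answer every query with $\delta h$. The first $T\le dN/160$ points of the method have the form $v_th$, with $v_1=0$. Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=0$ and
$$\varphi'(v)=\big(\delta-\tfrac M5\min_t|v-v_t|\big)_+.$$
Its derivative is $(M/5)$-Lipschitz and equals $\delta$ at each $v_t$. Its total variation is at most $5T\delta^2/M$.

Apply Lemma 1 on $X=\{v_th\}$ with $\phi(v_th)=\varphi(v_t)$ and $\gamma=\delta h$. The resulting $f$ is consistent with all the answers, and
$$f(0)-\inf f\le\frac{80T\varepsilon^2}{dL_0}+\frac{4\varepsilon^2}{L_0}\le\Delta.$$

**Upper bound.** Take steps $-\eta G_t/\|G_t\|$ with $\eta=\varepsilon/(\sqrt d(L_0+L_1\varepsilon))$, and stop when $\|G_t\|\le\varepsilon/\sqrt d$. Before stopping, $(L_0+L_1\|G_t\|_1)\eta\le\|G_t\|$. By (2), each step decreases $f$ by at least $\varepsilon^2/(2d(L_0+L_1\varepsilon))$. ∎

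## C Proofs for stochastic algorithms

### C.1 Proof of Theorem 3

Put $A=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$, $Q=(1-\sqrt{\beta_2})^{-1}$ and $C_\beta=24A^3Q^2$. Write $w_{t+1}=w_t-\eta u_t$.

Fix $t$ and one coordinate. The bias-corrected moments are weighted averages $\hat m=\sum_sa_sg_s$ and $\hat\nu=\sum_sb_sg_s^2$, where
$$a_s\le\beta_1^{t-s},\qquad(1-\beta_2)\beta_2^{t-s}\le b_s\le\beta_2^{t-s}.$$
By Cauchy–Schwarz, $|\sum a_sx_s|\le A(\sum b_sx_s^2)^{1/2}$ for every sequence $x$. In particular, $|u|\le A$.

Let $G$ be this coordinate of $G_t$, and let $D=(\sum b_s(g_s-G)^2)^{1/2}$. Then $|\hat m-G|\le AD$ and $\sqrt{\hat\nu}\le|G|+D$. If $|G|>AD$, then
$$Gu\ge\frac{|G|(|G|-AD)}{|G|+D+\lambda}\ge|G|-(A+1)D-\lambda.$$
Otherwise, $Gu\ge-A|G|\ge|G|-(A+1)AD$. Summing over coordinates gives
$$\langle G_t,u_t\rangle\ge\|G_t\|_1-d\lambda-2A^2\sum_{s\le t}\beta_2^{(t-s)/2}\|g_s-G_t\|_1.\tag{3}$$

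Since $\eta A\le1/L_1$, Assumption 1 yields
$$\|g_s-G_t\|_1\le\|g_s-G_s\|_1+\eta A\sum_{r=s}^{t-1}(L_0+L_1\|G_r\|_1).$$
Assumption 2 yields $\mathbb E\|g_s-G_s\|_1\le(\|\sigma\|_1+\rho\,\mathbb E\|G_s\|_1)/\sqrt b$.

Let $\Gamma=\frac1T\sum_t\mathbb E\|G_t\|_1$, which is finite because the steps are bounded. Insert (3) into (2) and sum over $t$. In the geometric sums, each noise term has total weight at most $Q$, and each drift term at most $Q^2$. Therefore
$$\Gamma\le\frac\Delta{\eta T}+d\lambda+\frac{2A^2Q(\|\sigma\|_1+\rho\Gamma)}{\sqrt b}+3\eta A^3Q^2(L_0+L_1\Gamma)\le\frac{3\varepsilon}8+\frac5{24}(\varepsilon+\Gamma).$$
Hence $\Gamma\le\varepsilon$. For the complexity, output a uniformly random iterate and use $\|\sigma\|_1\le\max\{1,d^{1-1/p}\}\bar\sigma$. ∎

### C.2 A hard problem with few variables and small gradients

**Lemma 3.** For all $n,S\ge C$ there are a random function $F:\mathbb R^{37}\to\mathbb R$ and an unbiased gradient oracle of total variance at most $S$ with the following properties.

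1. The gradient $\nabla F$ is $1$-Lipschitz, $F(0)-\inf F\le n$, and $\sup\|\nabla F\|\le Cn^{1/3}$.
2. Every method making at most $cnS$ queries outputs, with probability at least $2/3$, a point where $\|\nabla F\|\ge1$.

*Proof.* By rescaling $F$, its argument, $n$ and $S$, it suffices to prove each of the bounds on smoothness, gap, variance and gradient norm up to an absolute constant.

Write points as $(y,z)\in\mathbb R\times\mathbb R^{36}$. The function will decrease in $y$ along a hidden valley and increase in $y$ away from it.

**Step 1: construction.** We use the following functions.

- The ramp $H(s)$ equals $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$.
- The cutoff $\theta(r)$ equals $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and $0$ for $r\ge2$. It satisfies $|\theta'|=\pi\sqrt{\theta(1-\theta)}$.
- A *well* is $W[c,R](z)=\theta(\|z-c\|/R)$. We also write $\langle z\rangle=\sqrt{1+\|z\|^2}$.

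Fix a large absolute constant $m_*$. Choose scales with $m_{j+1}=m_j^{9/8}$, $m_J=n$ and $m_0\in[m_*,m_*^{9/8})$. Put $R_j=m_j^{3/4}$. With $m=m_j$,
$$R_{j-1}=m^{2/3}\ \ll\ R_j=m^{3/4}\ \ll\ R_{j+1}=m^{27/32}\ \ll\ m_{j-1}=m^{8/9}.\tag{4}$$
Each ratio exceeds any fixed constant when $m_*$ is large.

We define a *route of level $j$* recursively. It is a random function $\Lambda(y,z)$ on $y\le m_j$, with an *exit* $e$ that is uniform in the ball $\mathbb B_j$ of radius $R_{j+1}/2$ about $0$. It will satisfy:

- **(R1)** $\Lambda=H(y)W[0,1]$ for $y\le8$, and $\Lambda=yW[e,R_j]$ for $y$ near $m_j$.
- **(R2)** $\Lambda\le m_j$. For $y\ge8$, it vanishes outside $\|z\|\le\min\{R_{j+1},y/2\}$.

The $y$-axis is divided into half-open phases. The handover, travel and tilt phases below have length $R_{j+1}$. In such a phase, starting at $y'$, put $\alpha=1-\theta(1+(y-y')/R_{j+1})$. This rises from $0$ to $1$ and has zero derivative at both ends.

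At level $0$, take $H(y)W[0,1]$ for $y<m_0/2$. Follow it by a travel phase $yW[\alpha e,\,1-\alpha+\alpha R_0]$, and then by a hold phase $yW[e,R_0]$.

At level $j\ge1$, put
$$\Pi_j=m_{j-1}+1+3R_{j+1},\qquad B_j=\lfloor m_j/\Pi_j\rfloor,\qquad y_k=(k-1)\Pi_j.$$
Draw independent routes $\Lambda_1,\dots,\Lambda_{B_j}$ of level $j-1$, called *children*, with exits $e_k$. Set $c_1=0$, and independently draw $c_2,\dots,c_{B_j+1}$ uniformly from $\mathbb B_j$. The new exit is $e=c_{B_j+1}$. With $s=y-y_k$, cycle $k$ consists of four consecutive phases:

| Phase | Value of $\Lambda$ |
|---|---|
| search, $-1\le s<m_{j-1}$ | $\big(y_k-H(\langle z-c_k\rangle-s+2)\big)W[c_k,R_j]+\Lambda_k(s,z-c_k)$ |
| handover | $(1-\alpha)y_kW[c_k,R_j]+(\alpha y_k+s)W[c_k+e_k,R_{j-1}]$ |
| travel | $y\,W[(1-\alpha)(c_k+e_k)+\alpha c_{k+1},\ (1-\alpha)R_{j-1}+\alpha R_j]$ |
| tilt | $\big(y-\alpha(\langle z-c_{k+1}\rangle+2)\big)W[c_{k+1},R_j]$ |

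The first term of the search phase is the *carrier*. It is omitted when $k=1$. In the last cycle, the tilt is replaced by a hold phase $yW[e,R_j]$ lasting until $m_j$. We set $\Lambda=0$ for $y<-1$.

Values and first derivatives agree at all phase boundaries. Properties (R1) and (R2) follow by induction from (4). We also record the following fact.

- **(D)** For $s\ge8$, the carrier has zero gradient on the support of the child.

Indeed, on that support $\|z-c_k\|\le R_j$ and $\langle z-c_k\rangle-s+2\le3-s/2\le-1$.

Now take a route of level $J$. Extend its hold phase to all $y\ge n$ by $(y-H(y-n-1))W[e,R_J]$, and define
$$F(y,z)=y+2H(\langle z\rangle-y+2)-2\Lambda(y,z).$$
We have $F\ge0$ for $y\le-1$, and $\Lambda\le n+1$ everywhere. Thus $F(0)-\inf F\le3n$.

**Step 2: derivative bounds.** At each $y$, at most one route of each level is active. Write $\nabla\Lambda=\sum_{j=0}^JV_j$, where $V_j$ is the gradient of the level-$j$ formula without its child term.

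For $j\ge1$, each well has coefficient at most $m=m_j$ and radius at least $m^{2/3}$. Centers and radii have first derivatives $O(1)$ and second derivatives $O(1/R_{j+1})$. On the supports of the wells, the coefficients have first derivatives $O(m^{5/32})$ and second derivatives $O(1)$. The product rule gives
$$\|V_j\|\le Cm_j^{1/3},\qquad\|\nabla V_j\|_{\rm op}\le C\quad\text{almost everywhere in each phase}.$$
The same bounds hold at level $0$, since $m_0$ is bounded.

The Hessian bound does not accumulate over levels. For $s\ge8$, (D) shows that at almost every point only one of the carrier and the child has a nonzero Hessian. For $s\le8$, the child is the fixed function in (R1). Hence $\nabla F$ is $C$-Lipschitz, and $\|\nabla F\|\le Cn^{1/3}$.

**Step 3: all near-stationary points lie in the last well.** Write $\zeta=\|\nabla_z\Lambda\|$. Call a point *steep* if
$$\partial_y\Lambda\le\tfrac14,\qquad\text{or}\qquad\partial_y\Lambda\ge\tfrac34,\qquad\text{or}\qquad\zeta\ge\tfrac1{200}.$$
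At a steep point, $y-2\Lambda$ has gradient norm at least $1/100$.

First consider a radial expression $\Lambda=D(y,r)\,\theta(r/R(y))$, where $r=\|z-c(y)\|$, $\|c'\|\le\pi$ and $|R'|\le\pi/2$. Suppose that, for $r\le2R$,
$$D\ge R,\qquad\partial_rD\le0,\qquad0\le\partial_yD\le2,\qquad|\partial_rD|\le\tfrac1{100}\Rightarrow\partial_yD\notin(\tfrac18,\tfrac78).\tag{5}$$
We claim that every point is steep. Differentiation gives
$$\zeta=\theta|\partial_rD|+D|\theta'|/R,\qquad|\partial_y\Lambda-\theta\,\partial_yD|\le7\zeta.$$
If $\zeta<1/200$, then $|\theta'|<1/200$, so $\theta\le0.01$ or $\theta\ge0.99$. In the first case, $\partial_y\Lambda\le1/4$. In the second, $|\partial_rD|\le1/100$, and the last condition in (5) gives the claim. The argument also applies when the factor $\theta$ is identically $1$, in which case $D\ge R$ is not needed.

We now show by induction that every point of a route with $y\ge8$ is steep.

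*Travel, hold and level $0$.* Here $D=y$, and (5) holds.

*Tilt.* By (4), $D\ge R_j$ and $7/8\le\partial_yD\le1$. So (5) holds.

*Search with $s\le8$ and $k\ge2$.* By (R1), the sum is radial with
$$D=y_k-H(\sqrt{1+r^2}-s+2)+H(s)\theta(r).$$
Put $h=H'(\sqrt{1+r^2}-s+2)$, so that $\partial_yD=h+H'(s)\theta(r)$. If $s\le1$ or $r\le1$, then $\partial_yD\ge1$. Otherwise $H'(s)=1$ and $|\partial_rD|\ge h/\sqrt2+|\theta'(r)|$. Both cases give (5).

*Search with $s\ge8$.* On the support of the child, use (D) and induction. Off that support, only the carrier contributes, if there is one. It has $\partial_yD=h$, which vanishes for $r\le1$ and is at most $\sqrt2|\partial_rD|$ for $r\ge1$. Again (5) holds.

*Handover.* Let $\theta$ be the value of the narrow well, whose support lies where the wide well equals $1$. If $\theta\le1/4$, then $\partial_y\Lambda\le1/4$. Otherwise $1-\theta\le|\theta'|\le\zeta R_{j-1}/m_{j-1}$, and so
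$$1-\partial_y\Lambda=(1+y_k\alpha')(1-\theta)\le(1+2m^{5/32})\,m^{-2/9}\zeta\le\zeta.$$
The point is therefore steep.

Finally, the two search arguments apply to $\Lambda-H(\langle z\rangle-y+2)$, with the outer factor $\theta$ identically $1$. We conclude that
$$\|\nabla F(y,z)\|\ge\tfrac1{100}\quad\text{unless }y\ge n\text{ and }\|z-e\|\le2R_J.\tag{6}$$

**Step 4: the oracle.** At each query, draw independent coins $b_j\sim\mathrm{Bernoulli}(p_j)$, where $p_j=\min\{1,m_j/S\}$. In $\nabla F$, replace $\nabla\Lambda$ by $\sum_jb_jV_j/p_j$. This estimator is unbiased, and its variance is at most $CS\sum_jm_j^{-1/3}\le CS$. The other terms of $F$ are not random, so we may ignore them.

Consider a single route of level $j$, with the oracle $\sum_{i\le j}b_iV_i/p_i$. Queries outside its range of $y$ receive $0$. Its exit enters only its last travel phase and its hold phase. The *censored oracle* returns $0$ in these two phases and is otherwise unchanged. It is independent of the exit.

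A query raises an *alarm* if it lies in the support of the well in one of these two phases and $b_j=1$. Without an alarm, the true and censored responses agree. Let $\tau$ be the index of the first alarm in an interaction with the censored oracle. The method is not told about alarms.

**Step 5: alarms take a long time.** Put $T_0=\lfloor S/(16m_0)\rfloor$ and $T_j=B_jT_{j-1}$. We claim that, for every method,
$$\mathbb E\min\{\tau,T_j\}\ge u_jT_j,\qquad u_j=\frac{15}{16}-\sum_{i=1}^j\frac{2\cdot8^{36}}{m_i}.\tag{7}$$
For $j=0$, this follows from $\Pr(\tau\le T_0)\le T_0p_0\le1/16$.

For $j\ge1$, run the method in an auxiliary game with stages $k=1,\dots,B_j$. In stage $k$, queries are answered as follows:

- in cycles before $k$, truthfully;
- in the search phase of cycle $k$, using the true carrier and the censored oracle of child $k$;
- in the handover phase of cycle $k$, using only the wide well;
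- at all later $y$, by $0$.

The stage ends after $T_{j-1}$ queries, or earlier at the first alarm of child $k$. That alarming query is answered truthfully.

Let $X\le T_j$ be the total number of queries in the game. Child $k$ is independent of $c_k$ and of the earlier stages. Conditionally on these and on the earlier cycles, stage $k$ is an interaction with a censored route of level $j-1$. By induction, $\mathbb EX\ge u_{j-1}T_j$.

The *hidden set* of stage $k$ is the union of the supports of the narrow well in handover $k$ and of all level-$j$ wells in later phases. It contains the supports of all later children. Call a query *exceptional* if it lies in the hidden set and one of $b_0,\dots,b_j$ equals $1$. If no query is exceptional, the game coincides with the censored interaction at level $j$, and $\tau>X$.

To bound the chance of an exceptional query, continue stage $k$ for all $T_{j-1}$ queries, ignoring alarms. The actual queries of the stage form a prefix of this sequence. The sequence is independent of $e_k,e_{k+1},\dots$ and of $c_{k+1},c_{k+2},\dots$. For a fixed point $(y,z)$, we bound the probability of lying in the hidden set according to the phase of $y$.

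- In handover $k$, the randomness of $e_k$ gives at most $(4R_{j-1}/R_j)^{36}$.
- In travel $k'\ge k$, the support has radius at most $4\max\{(1-\alpha)R_{j-1},\alpha R_j\}$. If the first term is larger, the randomness of $e_{k'}$ gives at most $(8R_{j-1}/R_j)^{36}$. Otherwise, that of $c_{k'+1}$ gives at most $(8R_j/R_{j+1})^{36}$.
- In every other phase, the support lies within $2R_j$ of some $c_{k'}$ with $k'>k$. This gives at most $(4R_j/R_{j+1})^{36}$.

By (4), each bound is at most $8^{36}m_j^{-3}$. Independently, some coin equals $1$ with probability at most $2m_j/S$. Since $T_j\le Sm_j$, an exceptional query occurs with probability at most $2\cdot8^{36}/m_j$. This proves (7).

For large $m_*$, we have $u_J\ge7/8$, and so $\Pr(\tau\le T_J/2)\le1/4$. The extended hold phase does not affect the argument. Without an alarm, a method with at most $T_J/2$ queries has the same output as in the censored interaction. That output is independent of $e$, so it lies in the exceptional region of (6) with probability at most $8^{36}n^{-3}\le1/12$.

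Finally, (4) gives $B_j\ge(1-5m_j^{-1/25})\,m_j/m_{j-1}$. The sum of the $m_j^{-1/25}$ is small, so $T_J\ge cnS$. ∎

### C.3 Proof of Theorem 4

Let $q=37$, and let $k\ge1$ satisfy $q(k+1)\le d$. Choose disjoint sets $J_1,\dots,J_q\subset\{q+1,\dots,d\}$ of size $k$. Define a linear isometry $E:\mathbb R^q\to\mathbb R^d$ by
$$Ee_a=\frac1{\sqrt2}\big(e_a+k^{-1/2}\mathbf 1_{J_a}\big).$$
Let $P$ be diagonal, with entries $1$ on the first $q$ coordinates, $1/k$ on the sets $J_a$, and $1/d$ elsewhere. Then $\operatorname{tr}P\le75$, and
$$\|Ev\|_P^2\ge\tfrac12\|v\|^2,\qquad\|Ev\|_{P^{-1}}^2\le k\|v\|^2,\qquad\|Ev\|_1\ge\sqrt{k/2}\,\|v\|.\tag{8}$$

Set
$$M=\frac{L_0}{75},\qquad\ell=\frac M{5\sqrt{2k}},\qquad\delta=\frac{6\varepsilon}{\sqrt k},\qquad n=\frac{\ell\Delta}{2\delta^2},\qquad S=\frac{\bar\sigma^2k^{1-2/p}}{(2q)^{2/p}\delta^2}.$$
Take $k=\lfloor d/q\rfloor-1$ if $p>4/5$, and $k=1$ otherwise. Then $n=\Theta(\sqrt k\,N)$ and $S=\Theta(k^{2-2/p}\bar\sigma^2/\varepsilon^2)$. Both are large by (1).

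**The objective.** With $F$ from Lemma 3, let $\tilde F(v)=(\delta^2/\ell)F(\ell v/\delta)$. Its gradient is $\ell$-Lipschitz. On the range of $E$, prescribe
$$\phi(Ev)=\tilde F(v),\qquad\gamma(Ev)=E\nabla\tilde F(v).$$
By (8), both hypotheses of Lemma 1 hold. The extension $f$ satisfies Assumption 1 with $L_1=0$, and
$$f(0)-\inf f\le\frac{\delta^2n}\ell+\frac{Ck\delta^2n^{2/3}}M\le\frac\Delta2\big(1+C\sqrt k\,n^{-1/3}\big)\le\Delta,$$
because $N\ge Cd$ by (1).

**The oracle.** At $Ev$, return $\delta Eg$, where $g$ is the response of Lemma 3 at $\ell v/\delta$. Elsewhere, return the exact gradient. Assumption 2 holds with $\rho=0$ and with $\sigma_i$ equal to $\delta\sqrt S$ on the first $q$ coordinates, $\delta\sqrt{S/k}$ on the sets $J_a$, and $0$ elsewhere. Since $p\le2$,
$$\|\sigma\|_p^p=q(\delta\sqrt S)^p(1+k^{1-p/2})\le\bar\sigma^p.$$

**The reduction.** By induction, all queries and the output of a span method lie in the range of $E$. The method therefore defines a method for $F$.

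Suppose its expected number of queries is at most $cnS/3$. By Markov's inequality, it exceeds $cnS$ queries with probability at most $1/3$. By Lemma 3 and (8), with probability at least $1/3$ its output satisfies
$$\|\nabla f(\hat w)\|_1\ge\delta\sqrt{k/2}>4\varepsilon.$$
Hence it fails the accuracy requirement on some realization of $F$. Since $nS=\Theta(k^{5/2-2/p}\mathcal M)$, the first claim follows.

**Unrestricted methods.** Use $E_0e_a=k^{-1/2}\mathbf 1_{J_a}$ and $f(w)=\tilde F(E_0^\top w)$, now with $\ell=L_0/(qk)$. Keep the formulas for $\delta,n,S$, and use the oracle $\delta E_0g$ at every point. Both assumptions hold, and any method for $f$ gives a method for $F$. Here $nS=\Theta(k^{2-2/p}\mathcal M)$. Take $k=\lfloor d/q\rfloor-1$ for $p>1$, and $k=1$ otherwise. ∎

## D Proofs for Section 5

We prove Theorem 5. If $p<2/3$, replace $p$ by $2/3$, which only enlarges the problem class.

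**The method.** For $0\le j\le\log_2d$, put
$$I_j=\{i\le d:2^j\le i<2^{j+1}\},\qquad s_j=\bar\sigma\,2^{j(1-1/p)},\qquad\omega_j=2^{j/4}s_j,$$
$$a_j=\frac{\sqrt{\omega_j}}{\sum_i\sqrt{\omega_i}},\qquad Z=\sum_j\frac{2^{j/2}}{a_j},\qquad n_j=\Big\lceil\Big(\frac{64s_j}{a_j\varepsilon}\Big)^2\Big\rceil,\qquad r=\frac\varepsilon{64L_0}.$$
We have $s_j\ge\bar\sigma/\sqrt d$ and $1\le Z\le d^4$.

Let $\mu$ be Haar measure on the orthogonal group. Put
$$\vartheta=\frac1{8d^{3/2}},\qquad\mathcal N=\{U:\|U-I\|_{\rm op}\le\vartheta\},\qquad K=d^2\log(3/\vartheta).$$
By the volumetric covering bound, the group is covered by at most $(3/\vartheta)^{d^2}$ translates of $\mathcal N$. Thus $\mu(\mathcal N)\ge e^{-K}$.

Run $T=\lceil512ZN\rceil$ rounds. Round $t$ has four steps.

1. Draw $j$ with probability $2^{j/2}/(a_jZ)$. Let $\hat g_t$ be the average of $n_j$ responses at $w_t$.
2. For each orthogonal $U$, let $v_t^U=-ra_j2^{-j/2}\,U\operatorname{sign}\big((U^\top\hat g_t)_{I_j}\big)$.
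3. Set $v_t=\int v_t^U\,d\mu_t(U)$ and $w_{t+1}=w_t+v_t$.
4. Let $h_t$ be the average of $n_j$ responses at one uniformly random point of $[w_t,w_{t+1}]$. Define $\ell_t(U)=\langle h_t,v_t^U\rangle$.

Here $\mu_t$ is as in Lemma 2, with $\alpha_t=r\|h_t\|$ and $V_0=r^2\varepsilon^2$. The output is a uniformly random $w_t$ with $t\le T$.

If all responses are multiplied by an orthogonal matrix $O$, then expert $OU$ proposes $Ov_t^U$ and has the loss that $U$ had before. Haar invariance therefore makes the method equivariant. In particular, we may assume $\sigma_1\ge\dots\ge\sigma_d$. Then $\|\sigma_{I_j}\|_1\le s_j$ and $\|\sigma\|\le\bar\sigma$.

We will use the two facts
$$\|v_t\|_\infty\le\|v_t\|\le ra_j,\qquad\mathbb E\int\ell_t\,d\mu_t=\mathbb E[f(w_{t+1})-f(w_t)].\tag{9}$$

**Experts near the correct basis make progress.** Fix $U\in\mathcal N$. For every $x$, we have $\|U^\top x-x\|_1\le\|x\|/(8d)$.

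Write $x_t=\|G_t\|_1$ and $\xi=\hat g_t-G_t$. Let $G'$ be the gradient at the random point in step 4, and let $\chi$ be the sign vector in step 2. The triangle inequality gives
$$\langle G',U\chi\rangle\ge\|(U^\top G_t)_{I_j}\|_1-2\|(U^\top\xi)_{I_j}\|_1-\|U^\top(G'-G_t)\|_1.$$
The first term is at least $\|(G_t)_{I_j}\|_1-x_t/(8d)$.

By (1), $\rho\varepsilon\le s_j$ and $L_1\varepsilon\le L_0$. Conditionally on the past and on $j$, we therefore have
$$\mathbb E\|(U^\top\xi)_{I_j}\|_1\le\frac{2(s_j+\rho x_t)}{\sqrt{n_j}}\le\frac{a_j}{32}(\varepsilon+x_t),$$
$$\|U^\top(G'-G_t)\|_1\le2(L_0+L_1x_t)\,ra_j\le\frac{a_j}{32}(\varepsilon+x_t).$$

The probability of $j$ times the amplitude $ra_j2^{-j/2}$ equals $r/Z$. There are at most $d$ values of $j$, and $\sum_ja_j=1$. Averaging over $j$ gives
$$\mathbb E[\ell_t(U)\mid\text{past}]\le-\frac rZ\Big(\frac34x_t-\frac\varepsilon8\Big).$$

Let $Y=\sum_tx_t$, which is bounded because the steps are. Combine the last inequality with Lemma 2 and (9), and use $Z\Delta/r\le T\varepsilon/8$. This yields
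$$\frac34\,\mathbb EY\le\frac{T\varepsilon}4+6Z\sqrt K\;\mathbb E\Big(\varepsilon^2+\sum_t\|h_t\|^2\Big)^{1/2}.\tag{10}$$

**The cost of learning is of lower order.** Since $n_j\ge\bar\sigma^2/(d\varepsilon^2)\ge\rho^2$, we have
$$\mathbb E[\|h_t\|^2\mid\text{past}]\le Cz_t^2,\qquad z_t=\sqrt d\,\varepsilon+x_t.$$
The sums $D_t=\sum_{s\le t}z_s^2$ are predictable, and $\sum_tz_t^2/\sqrt{D_t}\le2\sqrt{D_T}$. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_t\|h_t\|^2\Big)^{1/2}\le\big(\mathbb E\sqrt{D_T}\big)^{1/2}\Big(\mathbb E\sum_t\frac{\|h_t\|^2}{\sqrt{D_t}}\Big)^{1/2}\le C\,\mathbb E\sqrt{D_T}.$$

Let $A=C'Z^2K$ for a large absolute constant $C'$. This is at most a polynomial in $d$, so (1) ensures $T\ge A$ and $rL_1\le1/A$. With $x_*=\max_tx_t$, Assumption 1 gives $|x_{t+1}-x_t|\le\varepsilon+x_*/A$.

If $x_*\ge A\varepsilon$, then at least $A/4$ of the $x_t$ are at least $x_*/2$. Hence $x_*\le A\varepsilon+8Y/A$ in all cases, and
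$$\sqrt{D_T}\le\sqrt{dT}\,\varepsilon+\sqrt{x_*Y}\le\big(\sqrt{dT}+A^{3/2}\big)\varepsilon+\frac{4Y}{\sqrt A}.$$

For large $C'$, substitution in (10) gives
$$\frac12\,\mathbb EY\le\frac{T\varepsilon}4+CZ\sqrt K\big(\sqrt{dT}+A^{3/2}\big)\varepsilon\le\frac{T\varepsilon}2.$$
The last step holds because, by (1), $T\ge N$ exceeds a sufficiently large polynomial in $d$. Therefore $\mathbb E\|\nabla f(\hat w)\|_1=\mathbb EY/T\le\varepsilon$.

**Counting the queries.** Their expected number is
$$2T\sum_j\frac{2^{j/2}n_j}{a_jZ}\le\frac{CN}{\varepsilon^2}\sum_j\frac{\omega_j^2}{a_j^3}=\frac{CN}{\varepsilon^2}\Big(\sum_j\sqrt{\omega_j}\Big)^4=C\mathcal M\Big(\sum_{0\le j\le\log_2d}2^{j(5/8-1/(2p))}\Big)^4.$$
The last factor is $O(d^{5/2-2/p})$ for $p>4/5$, $O(\log^4(2d))$ for $p=4/5$, and $O(1)$ for $p<4/5$. ∎
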